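\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Stable at Any Size: Clone-Robust Weighting with Cardinality-Free
Lipschitz Continuity in Arbitrary Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A clone-robust weighting function divides attention among finitely many posts so that near-duplicates of one post barely affect any post at distance $\alpha$ or more from it.
Berriaud, Wangsutthitham and Wattenhofer constructed such functions in every pseudo-metric space, but their guarantees weaken with the number $n$ of posts: the Lipschitz constant for continuity is of order $n^2/\alpha$, and those for fairness and locality are of order $n/\alpha$.
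We remove the dependence on $n$ from all three at once.
Under the same axioms, which bound the change in each individual weight, one explicit function achieves $4/\alpha$ for continuity, $1/\alpha$ for fairness and $2/\alpha$ for locality in every pseudo-metric space.
Each value is within a factor of two of the best size-independent constant attainable in $\ell_\infty$.
All $n$ weights are computed exactly with $O(n^2)$ distance evaluations and arithmetic operations, an order that no deterministic exact algorithm based on distance queries can improve in general.
The construction shares weight inside single-linkage clusters, and is normalized by moving the range of integration instead of dividing by a total.
\end{abstract}

\noindent\textbf{Keywords:} Clone-Robustness, Lipschitz Continuity, Single Linkage, Metric Spaces

\section{Introduction}

Suppose that you run a news feed which discounts repetitive posts. One morning, the model that measures similarity is updated, and every post moves by a tiny amount. Nobody has written anything new, so no author should see a sudden change in visibility. Can you promise this for a million posts as well as for ten?

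Clone-robust weighting turns such promises into axioms. It asks that nearby posts receive similar weights (\emph{fairness}), that weights react mildly when all posts move (\emph{continuity}), and that copying a post have little effect beyond a distance $\alpha$ (\emph{locality}).
The main theorem of Berriaud, Wangsutthitham and Wattenhofer~\cite{BWW} meets these requirements in every pseudo-metric space.
Its constants, however, grow with the number $n$ of posts. Continuity suffers most: the bound says nothing once posts move by $\alpha/n^2$.

Continuity is also the axiom that allows the most to change. Fairness and locality concern the surroundings of a single post, whereas a perturbation may alter all $\binom n2$ distances together.
We show that its Lipschitz constant can nevertheless be made independent of $n$, by a function that also has size-independent constants for the other two axioms.

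\paragraph{Contribution \& Outline.}
After recalling the axioms (Section~\ref{sec:axioms}), we define a weighting function from the connected components of the neighborhood graphs, integrated over a window of radii that depends on the input (Section~\ref{sec:construction}).
Our main result is that it is clone-robust in every pseudo-metric space, with the constants and the running time in Table~\ref{tab:compare} (Theorem~\ref{thm:main}).
Continuity follows from a more general inequality, under which all posts may move while any number of near-duplicates are inserted or deleted far from the post in question (Theorem~\ref{thm:corr}).
We then prove that, in $\ell_\infty$, none of the three size-independent constants can be lowered by more than a factor of two (Theorem~\ref{thm:lower}).
Finally, we show that the continuity constant of the standard instance of~\cite{BWW} grows at least linearly even on the real line, so that a finer analysis of that function could not give our result (Proposition~\ref{prop:old}).

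\begin{table}[ht]
\centering
\small
\begin{tabular}{lcccc}
\toprule
 & Continuity & Fairness & Locality & Time \\
\midrule
Best bounds of~\cite{BWW} & $2n^2/\alpha$ & $2n/\alpha$ & $2n/\alpha$ & $O\big(n^2(W(n)+\log n)\big)$ \\
Theorem~\ref{thm:main} & $4/\alpha$ & $1/\alpha$ & $2/\alpha$ & $O(n^2)$ \\
Lower bound (Theorem~\ref{thm:lower}) & $2/\alpha$ & $1/(2\alpha)$ & $1/\alpha$ & $\binom n2$ queries \\
\bottomrule
\end{tabular}
\caption{Guarantees for $n$ posts and locality radius $\alpha$. Distances and distribution functions are evaluated at unit cost, and $W(n)$ is the cost of weighting one graph. The last row concerns constants valid for all $n$ in $\ell_\infty$, and deterministic exact algorithms that use distance queries.}
\label{tab:compare}
\end{table}

\section{Related Work}\label{sec:related}

\paragraph{Clone-Robust Weighting.}
Independence of clones goes back to Tideman~\cite{Tideman}.
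For approximate clones, Procaccia, Schiffer and Zhang~\cite{PSZ} use Voronoi volumes, while Berriaud and Wattenhofer~\cite{BW} give axioms and a construction for Euclidean spaces.
The fairness and locality axioms of~\cite{BW} are uniform in the number of points, but they are not Lipschitz conditions, and the modulus of continuity there may depend on that number.
The work closest to ours is~\cite{BWW}, from which we take the Lipschitz axioms, the news feed setting and the idea of integrating over neighborhood graphs.
Its construction has since been applied to voting advice applications, with a stated running time of $O(n^4)$~\cite{VAA}.

\paragraph{Single Linkage and Tree-Based Weights.}
Several of our ingredients are classical.
Single-linkage clusters can be read from a minimum spanning tree~\cite{GR}, and they are stable under perturbations of the metric~\cite{CM}.
Splitting each branch of a tree equally among the leaves below it is a standard way to weight biological sequences~\cite{THG}. It is known in phylogenetics as the fair proportion index~\cite{FJ}, and it underlies the folk rule for sharing the cost of a spanning tree~\cite{BV,BM}.
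Stopping the growth of a component when its spread becomes too large appears in constrained connectivity~\cite{Soille}.
Recently, Kovalev~\cite{Kovalev} averaged cluster centers over the single-linkage heights above a data-dependent cut, and obtained retractions between finite subset spaces with Lipschitz constants linear in $n$.
Our weights are fair proportion indices of a horizontal slice of the single-linkage tree. What we add is the choice of the slice, which yields locality and size-independent continuity together.

\paragraph{Stable Normalization.}
Sparsemax~\cite{MA} turns scores into probabilities by adjusting a threshold, and Epasto et al.~\cite{EMMZ} show that piecewise linear soft-max functions can have dimension-free Lipschitz constants. The lower end of our window plays a role similar to that threshold.
Magnitude weightings offer another way to discount redundant points, but magnitude is nowhere continuous in the Gromov--Hausdorff topology~\cite{KRY}; see~\cite{Yoshinaga} for approximate continuity at fixed multiplicities.

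\section{Clone-Robust Weighting Functions}\label{sec:axioms}

Throughout, $(M,d)$ is a pseudo-metric space whose points we call posts, and $\alpha>0$ is fixed. Distinct posts at distance zero are \emph{perfect clones}.
A \emph{weighting function} $f$ maps every nonempty finite $S\subseteq M$ to a probability distribution $f(S)$ on $S$.
We use the axioms of~\cite{BWW} without modification.

\begin{definition}[Clone-Robustness~\cite{BWW}]\label{def:axioms}
We call $f$ \emph{$\alpha$-clone-robust} with constants $(L_n,L_n',L_n'')_{n\ge1}$ if the following hold whenever $|S|=n$ and $x,y\in S$.
\begin{itemize}
\item \textbf{Positivity:} $f(S)(x)>0$.
\item \textbf{Symmetry:} $f(S)(\sigma(x))=f(S)(x)$ for every distance-preserving permutation $\sigma$ of $S$.
\item \textbf{Lipschitz Clone Fairness:} $|f(S)(x)-f(S)(y)|\le L_n\,d(x,y)$.
\item \textbf{Lipschitz Continuity:} for every injection $\pi:S\to M$,
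\[
|f(S)(x)-f(\pi(S))(\pi(x))|\le L_n'\max_{v\in S}d(v,\pi(v)).
\]
\item \textbf{$\alpha$-Lipschitz Locality:} if $d(x,y)\ge\alpha$ and $Z\subseteq M\setminus S$ is finite and nonempty, then
\[
|f(S\cup Z)(y)-f(S)(y)|\le L_n''\max_{z\in Z}d(x,z).
\]
\end{itemize}
\end{definition}

Let $G_r(S)$ be the graph on $S$ in which posts at distance at most $r$ are adjacent.
The functions of~\cite[Theorem~4.1]{BWW} have the form
\begin{equation}\label{eq:old}
f_{\nu,w}(S)(x)=\int\nu(r)\,w(G_r(S))(x)\,dr .
\end{equation}
Here $w$ is an isomorphism-invariant weighting of graphs under which duplicating a vertex only affects vertices within $k\ge1$ hops, and $\nu\le\overline\nu$ is a fixed probability density with support $[0,\alpha/k]$.
That theorem gives $L_n=L_n''=2\overline\nu n$ and $L_n'=2\overline\nu n^2$. Since $\overline\nu\ge1/\alpha$, these bounds are never better than those in Table~\ref{tab:compare}.

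\section{Construction based on a Window of Radii}\label{sec:construction}

As $r$ grows, the integrand of~\eqref{eq:old} may rise and fall many times, and a perturbation can exploit each oscillation. We therefore integrate a quantity that is monotone in $r$.

Fix a nonempty finite set $S$. The \emph{cluster} $C_r(x)$ is the connected component of $x$ in $G_r(S)$; in particular, $C_r(x)=\{x\}$ for $r<0$. We write
\[
c(r):=\sum_{x\in S}\frac1{|C_r(x)|}
\qquad\text{and}\qquad
u(x,y):=\min\{r\ge0\mid y\in C_r(x)\}
\]
for the number of clusters at radius $r$ and the radius at which $x$ and $y$ merge.
The share $1/|C_r(x)|$ lies in $(0,1]$ and is non-increasing in $r$.

Two difficulties remain. First, a cluster may stretch over a distance larger than $\alpha$, which would break locality. We prevent this by integrating only up to
\begin{equation}\label{eq:b}
b:=\min_{x,y\in S}\ \max\{u(x,y),\ \alpha-d(x,y)\},
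\end{equation}
where $x=y$ is allowed. This is the first radius $r$ at which some cluster has diameter at least $\alpha-r$.
Second, the weights must sum to one. Dividing by $\int_0^b c(r)\,dr$ would bring back a dependence on $n$, since moving $n$ perfect clones to mutual distance $\varepsilon$ adds about $n\varepsilon$ to this total.
Instead, we discard the smallest radii until the total is exactly $\alpha$. The next lemma shows that this is always possible, however small $b$ may be.

\begin{lemma}\label{lem:window}
We have $0<b\le\alpha$. Moreover:
\begin{enumerate}
\item[(i)] if $r<b$ and $y\in C_r(x)$, then $d(x,y)<\alpha$;
\item[(ii)] $\int_0^b c(r)\,dr\ge\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $u(x,y)=0$, then $d(x,y)=0$ by the triangle inequality, and the term of $(x,y)$ in~\eqref{eq:b} equals $\alpha$. Thus all terms are positive, and the terms with $x=y$ equal $\alpha$.
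In~(i), we have $u(x,y)<b$, so~\eqref{eq:b} forces $\alpha-d(x,y)\ge b>0$.

For~(ii), let $\mathcal T$ be a minimum spanning tree of $S$, and write $|e|$ for the length of an edge.
No edge on the tree path between $v$ and $v'$ is longer than $d(v,v')$, since exchanging it for $\{v,v'\}$ would shorten $\mathcal T$.
For $r\ge0$, the clusters are therefore the components of the forest $\{e\in\mathcal T\mid |e|\le r\}$, and $c(r)=1+|\{e\in\mathcal T\mid |e|>r\}|$.
Let $(x,y)$ attain the minimum in~\eqref{eq:b}. All edges on the tree path from $x$ to $y$ have length at most $u(x,y)\le b$, and their lengths add up to at least $d(x,y)\ge\alpha-b$. Hence
\[
\int_0^b c(r)\,dr=b+\sum_{e\in\mathcal T}\min\{|e|,b\}\ \ge\ b+d(x,y)\ \ge\ \alpha .\qedhere
\]
\end{proof}

\begin{definition}[Window Weighting]\label{def:F}
Let $a\in[0,b)$ be the unique number with $\int_a^b c(r)\,dr=\alpha$, which exists by Lemma~\ref{lem:window} and because $c\ge1$. We call $[a,b)$ the \emph{window} of $S$, and set
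\[
F(S)(x):=\frac1\alpha\int_a^b\frac{dr}{|C_r(x)|},\qquad x\in S.
\]
\end{definition}

By the choice of $a$, these weights sum to one. They depend only on the distances within $S$, so $F$ is defined on every nonempty finite pseudo-metric space.
In the language of~\eqref{eq:old}, $F$ combines the graph weighting $1/(c(r)|C_r(x)|)$ with the density $c(r)/\alpha$ on $[a,b)$. Both choices lie outside the framework of~\cite{BWW}: this graph weighting is not local within any fixed number of hops, and the density depends on $S$.

\begin{example}\label{ex:groups}
Let $S$ consist of $k\ge2$ groups at distance at least $\alpha$ from one another, and suppose that the largest diameter of a group is $\rho\le\alpha/4$.
Then $b=\alpha-\rho$, and the clusters at radii in $[\rho,b)$ are the groups. As $b-\alpha/k\ge\rho$, we get $a=b-\alpha/k$.
Each group thus receives exactly $1/k$, divided equally among its members, however many they are.
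\end{example}

\begin{theorem}\label{thm:main}
For every pseudo-metric space $(M,d)$ and every $\alpha>0$, the window weighting $F$ is $\alpha$-clone-robust with
\[
L_n=\frac1\alpha,\qquad L_n'=\frac4\alpha,\qquad L_n''=\frac2\alpha\qquad\text{for all }n\ge1 .
\]
If $|S|=n$, every weight is at least $1/\lfloor(n+1)^2/4\rfloor$. Moreover, all $n$ weights can be computed exactly with $n(n-1)$ evaluations of $d$ and $O(n^2)$ further arithmetic operations, while storing $O(n)$ numbers.
\end{theorem}

The proof and the algorithm are in Appendix~\ref{app:main}.
The reason for continuity is short. Changing every distance by at most $\delta$ shifts the monotone functions $c(r)$ and $1/|C_r(x)|$ horizontally by at most $\delta$. Both ends of the window then move by at most $\delta$, regardless of how large $c$ is. Since the integrand is at most one, $F(S)(x)$ changes by $O(\delta/\alpha)$.

This argument also compares sets of different sizes.
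A \emph{correspondence} between $S$ and $T$ is a set $R\subseteq S\times T$ that projects onto both $S$ and $T$. Its \emph{distortion} is
\[
\operatorname{dis}(R):=\max_{(v,v'),(z,z')\in R}|d(v,z)-d(v',z')| .
\]

\begin{theorem}\label{thm:corr}
Let $R$ be a correspondence between finite sets $S,T\subseteq M$, and let $(y,y')\in R$.
Suppose that every $v\in S$ with $d(v,y)<\alpha$ has exactly one partner in $T$, and that every $v'\in T$ with $d(v',y')<\alpha$ has exactly one partner in $S$. Then
\[
|F(S)(y)-F(T)(y')|\le\frac2\alpha\operatorname{dis}(R).
\]
\end{theorem}

For instance, let any number of posts be added, each within distance $\rho$ of some original that lies at distance at least $\alpha$ from $y$. Pair each old post with itself and each new post with its original. The distortion is at most $2\rho$, so the weight of $y$ changes by at most $4\rho/\alpha$, however many different originals are copied.

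\paragraph{Consequences for News Feeds.}
The bound of~\cite[Corollary~4.2]{BWW} on the total visibility of a campaign has the error term $2\overline\nu|S|^2\rho$. The window weighting saves at least a factor of $|S|$.

\begin{corollary}\label{cor:campaign}
Let $t\in S$, let $A\subseteq M\setminus S$ be a finite set of posts within distance $\rho$ of $t$, and let $\kappa:=c(a)\le|S|$ be the number of clusters of $S$ at the lower end of its window. Then
\[
\sum_{v\in A\cup\{t\}}F(S\cup A)(v)\ \le\sum_{\substack{y\in S\\ d(t,y)<\alpha}}F(S)(y)+\frac{2\kappa\rho}{\alpha}.
\]
\end{corollary}

\begin{proof}
By inequality~\eqref{eq:loss} in Appendix~\ref{app:main}, a post $y\in S$ with $d(t,y)\ge\alpha$ loses at most $2\rho/(\alpha|C_a(y)|)$, where the cluster is taken in $S$. These losses add up to at most $2\kappa\rho/\alpha$, and the campaign receives at most the weight that such posts do not retain.
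\end{proof}

\paragraph{Explaining the Weights.}
In the graph setting,~\cite{BWW} measures how much $y$ shares with $x$ by the weight that $y$ loses when $x$ is cloned. For $F$, this quantity has a closed form in the metric space. A perfect clone $x^1$ of $x$ leaves the window unchanged (Lemma~\ref{lem:clones}), so
\[
F(S)(y)-F(S\cup\{x^1\})(y)=\frac1\alpha\int_a^b\frac{\mathbf 1[r\ge u(x,y)]}{|C_r(x)|\,(|C_r(x)|+1)}\,dr .
\]
This coefficient is non-negative and symmetric in $x$ and $y$. It vanishes when $d(x,y)\ge\alpha$, and it does not increase as further perfect clones of $x$ are added.

\section{Limits of Clone-Robust Weighting}\label{sec:limits}

\subsection{Lower Bounds for All Weighting Functions}

A guarantee for arbitrary metric spaces must hold in $\ell_\infty$, the space of bounded real sequences with the supremum distance. There, the axioms leave little room below Theorem~\ref{thm:main}.

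\begin{theorem}\label{thm:lower}
Let $f$ be an $\alpha$-clone-robust weighting function on $\ell_\infty$, and let $n\ge3$.
\begin{enumerate}
\item[(i)] Its constants satisfy
\[
L_n\ge\frac1{2\alpha}\Big(1-\frac1{n-1}\Big),\qquad
L_n'\ge\frac2\alpha\Big(1-\frac2n\Big),\qquad
L_2''\ge\frac1\alpha .
\]
\item[(ii)] The infimum of $f(S)(x)$ over $|S|=n$ and $x\in S$ is at most $1/\lfloor(n+1)^2/4\rfloor$.
\item[(iii)] A deterministic algorithm that sees $n$ posts only through distance queries and outputs their exact weights under $f$ needs $\binom n2$ queries in the worst case.
\end{enumerate}
\end{theorem}

Thus each Lipschitz constant of Theorem~\ref{thm:main} is at most twice the best possible size-independent one, the smallest weight is exactly optimal, and the running time has the optimal order in this query model.

\subsection{Growth of the Constants for Class-Uniform Weighting}

The standard instance of~\eqref{eq:old}, used both in~\cite{BWW} and in~\cite{VAA}, takes $\nu$ uniform on $[0,\alpha]$ and $w=w^{\mathrm{CU}}$. This rule groups the vertices that have the same closed neighborhood, gives every class the same mass, and divides that mass equally within the class.

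\begin{proposition}\label{prop:old}
On the real line, any valid constants for this instance satisfy
\[
L_{m+3}'\ge\frac{m-2}{12\alpha}\qquad\text{and}\qquad L_{m+2}''\ge\frac{m-2}{12\alpha}\qquad\text{for all }m\ge3 .
\]
\end{proposition}

Both results are proved in Appendix~\ref{app:lower}.

\section{Discussion}\label{sec:discussion}

\paragraph{Summary of Results.}
The axioms of~\cite{BWW} can be met in every pseudo-metric space with no dependence on the number of posts in any Lipschitz constant, and in quadratic time. For arbitrary spaces, this determines the best size-independent constants up to a factor of two.

\paragraph{Scope of the Guarantees.}
Like the axioms, our size-independent bounds concern one post at a time. Many small changes may still add up, and the factor $\kappa$ in Corollary~\ref{cor:campaign} cannot be replaced by a constant for $F$.
To see this, take an evenly spaced chain of length $10\alpha$ and small step $h$ along one axis of $\ell_\infty$, and add variants of one of its posts by moving it by $h$ along other axes. Then $b\le h$ and all distances are at least $h$, so $F$ is uniform and sufficiently many variants collect almost all the weight.
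Such chains are a known weakness of single linkage. We have not tested how often they occur in real feeds.

\paragraph{Future Work.}
The exact constants remain open. Used with parameter $2\alpha$, the window weighting has the constants in the last row of Table~\ref{tab:compare}, but its locality is then guaranteed only at radius $2\alpha$. Can the same constants be reached at radius $\alpha$? It would also be useful to update the window efficiently as posts arrive.

\appendix

\section{Proof of the Main Theorems}\label{app:main}

We begin with two lemmas, one on perturbing the distances and one on perfect clones. Together they give Theorem~\ref{thm:corr}, which we then use for Theorem~\ref{thm:main}.
When a finite set $V$ carries pseudo-metrics $d_0$ and $d_1$, we write $C^i_r$, $c_i$, $u_i$, $a_i$, $b_i$ and $F_i$ for the objects of Section~\ref{sec:construction} computed in $(V,d_i)$.
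Since $c\ge1$, the lower end of any window satisfies, for every real $s\le b$,
\begin{equation}\label{eq:a}
\int_s^b c(r)\,dr\ge\alpha\quad\Longleftrightarrow\quad s\le a .
\end{equation}

\begin{lemma}\label{lem:perturb}
If $|d_0-d_1|\le\delta$ on $V\times V$, then $|a_0-a_1|\le\delta$, $|b_0-b_1|\le\delta$, and $|F_0(x)-F_1(x)|\le2\delta/\alpha$ for every $x\in V$.
\end{lemma}

\begin{proof}
We start from the usual stability argument for single linkage~\cite{CM}. A path whose steps are at most $r-\delta$ under $d_0$ has steps at most $r$ under $d_1$. For all real $r$ and all $x\in V$, this gives
\begin{equation}\label{eq:shift}
C^0_{r-\delta}(x)\subseteq C^1_r(x),\qquad\text{and hence}\qquad c_1(r)\le c_0(r-\delta).
\end{equation}
The same holds with the indices exchanged, so $|u_0-u_1|\le\delta$. Each term of~\eqref{eq:b} therefore changes by at most $\delta$, and $|b_0-b_1|\le\delta$.

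Next, $a_1-\delta<b_1-\delta\le b_0$, so~\eqref{eq:shift} yields
\[
\alpha=\int_{a_1}^{b_1}c_1(r)\,dr\le\int_{a_1-\delta}^{b_1-\delta}c_0(r)\,dr\le\int_{a_1-\delta}^{b_0}c_0(r)\,dr .
\]
By~\eqref{eq:a}, $a_1-\delta\le a_0$. Exchanging the indices gives $|a_0-a_1|\le\delta$.

Finally, $[a_1-\delta,b_1-\delta]\subseteq[a_0-2\delta,b_0]$. Using~\eqref{eq:shift} once more,
\[
\alpha F_1(x)\le\int_{a_1-\delta}^{b_1-\delta}\frac{dr}{|C^0_r(x)|}\le\int_{a_0-2\delta}^{b_0}\frac{dr}{|C^0_r(x)|}\le2\delta+\alpha F_0(x).
\]
The reverse inequality follows by exchanging the indices.
\end{proof}

\begin{lemma}\label{lem:clones}
Let $p:V\to S$ be a surjection from a finite set, and let $d_0(v,v'):=d(p(v),p(v'))$. Then $(V,d_0)$ and $S$ have the same window.
If every point of $S$ at distance less than $\alpha$ from $p(v)$ has exactly one preimage, then $|C^0_r(v)|=|C_r(p(v))|$ for $0\le r<b$, and $F_0(v)=F(S)(p(v))$.
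\end{lemma}

\begin{proof}
For $r\ge0$, paths with steps at most $r$ can be projected and lifted along $p$, so $C^0_r(v)=p^{-1}(C_r(p(v)))$.
Hence $c_0=c$ on $[0,\infty)$ and $u_0(v,v')=u(p(v),p(v'))$. This gives $b_0=b$, and then $a_0=a$, as both are non-negative.
For $r<b$, all points of $C_r(p(v))$ are at distance less than $\alpha$ from $p(v)$ by Lemma~\ref{lem:window}(i). Under the additional hypothesis, each has one preimage, and the remaining claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:corr}]
On $V:=R$, define
\[
d_0\big((v,v'),(z,z')\big):=d(v,z),\qquad d_1\big((v,v'),(z,z')\big):=d(v',z').
\]
Lemma~\ref{lem:clones}, applied to the two projections, gives $F_0((y,y'))=F(S)(y)$ and $F_1((y,y'))=F(T)(y')$.
Since $|d_0-d_1|\le\operatorname{dis}(R)$, Lemma~\ref{lem:perturb} concludes the proof.
\end{proof}

Theorem~\ref{thm:corr} already implies locality with the constant $4/\alpha$. To reach $2/\alpha$, we use that all added posts are close to one and the same post of $S$. Below, $s_+:=\max\{s,0\}$.

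\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $|S|=n$ and $x,y\in S$.
\begin{itemize}

\item \textbf{Positivity.}
Every cluster other than $C_r(x)$ contains at least one post, so $c(r)+|C_r(x)|\le n+1$. The product of these two integers is at most $q:=\lfloor(n+1)^2/4\rfloor$, whence
\[
F(S)(x)\ge\frac1\alpha\int_a^b\frac{c(r)}{q}\,dr=\frac1q .
\]

\item \textbf{Symmetry and Lipschitz Continuity.}
For an injection $\pi:S\to M$, the set $R=\{(v,\pi(v))\mid v\in S\}$ is a correspondence between $S$ and $\pi(S)$ in which every point has one partner.
Its distortion is at most $2\max_v d(v,\pi(v))$, and it is zero if $\pi$ preserves distances. Theorem~\ref{thm:corr} gives $L_n'=4/\alpha$ and symmetry.

\item \textbf{Lipschitz Clone Fairness.}
We have $C_r(x)=C_r(y)$ for $r\ge d(x,y)$. As $a\ge0$, the two integrands differ on a set of length at most $d(x,y)$, and there by at most one. Thus $L_n=1/\alpha$ is valid.

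\item \textbf{Lipschitz Locality.}
Assume $d(x,y)\ge\alpha$, let $Z\subseteq M\setminus S$ be finite and nonempty, and put $\rho:=\max_{z\in Z}d(x,z)$.
Let $V:=S\cup Z$, and let $p:V\to S$ fix $S$ and send $Z$ to $x$.
We compare $d_0(v,v'):=d(p(v),p(v'))$ with $d_1:=d$, and write $g_i(r):=1/|C^i_r(y)|$.
By Lemma~\ref{lem:clones}, $[a_0,b_0)$ is the window of $S$ and $F_0(y)=F(S)(y)$, while $F_1(y)=F(S\cup Z)(y)$.

\emph{a) Comparing the windows.}
On pairs with at most one point in $Z$, we have $|d_0-d_1|\le\rho$. On pairs within $Z$, we have $0=d_0\le d_1\le2\rho$.
In particular, $d_0\le d_1+\rho$ everywhere, so that
\begin{equation}\label{eq:g}
g_1(r)\ge g_0(r+\rho)\quad\text{for all }r,\qquad\text{and}\qquad u_1\ge u_0-\rho .
\end{equation}
Under $d_1$, the term in~\eqref{eq:b} of a pair with at most one point in $Z$ is therefore at least $b_0-\rho$, and that of a pair within $Z$ is at least $\alpha-2\rho$. On the other hand, adding $Z$ to $S$ does not increase the merge radius of any pair in $S$. Hence
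\begin{equation}\label{eq:b1}
\min\{b_0-\rho,\ \alpha-2\rho\}\le b_1\le b_0 .
\end{equation}
For $r\ge\rho$, any step $v,v'$ with $d_0(v,v')\le r$ can be replaced by the walk $v,p(v),p(v'),v'$, whose steps are at most $r$ under $d_1$. Thus $c_1(r)\le c_0(r)$ for $r\ge\rho$.
If $a_1\ge\rho$, it follows that $\alpha=\int_{a_1}^{b_1}c_1\le\int_{a_1}^{b_0}c_0$, and~\eqref{eq:a} gives $a_1\le a_0$. In all cases,
\begin{equation}\label{eq:a1}
a_1\le\max\{a_0,\rho\}.
\end{equation}

\emph{b) The gain of $y$.}
For $r<b_0$, Lemma~\ref{lem:window}(i) shows that $C^0_r(y)$ avoids $Z\cup\{x\}$. It is thus connected by steps within $S$, where $d_0=d_1$, and so $g_1(r)\le g_0(r)$.
Lemma~\ref{lem:perturb} with $\delta=2\rho$ gives $a_1\ge a_0-2\rho$. Together with $b_1\le b_0$, this yields
\[
\alpha F_1(y)\le\int_{a_0-2\rho}^{b_0}g_0(r)\,dr\le\alpha F_0(y)+2\rho .
\]

\emph{c) The loss of $y$.}
Let $\gamma:=g_0(a_0)\le1$. This is the largest value of $g_0$ on $[a_0,b_0)$, and by Lemma~\ref{lem:clones} it equals $1/|C_a(y)|$ computed in $S$. We claim that
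\begin{equation}\label{eq:loss}
F(S)(y)-F(S\cup Z)(y)\le\frac{2\rho\gamma}{\alpha}.
\end{equation}
Since $x\notin C^0_r(y)$ for $r<b_0$, we have $c_0\ge2$ on the window, and so $b_0-a_0\le\alpha/2$.
If $\rho\ge\alpha/4$, then $F_0(y)\le\gamma/2\le2\rho\gamma/\alpha$, and~\eqref{eq:loss} holds.

Assume now that $\rho<\alpha/4$. By~\eqref{eq:g}, $\alpha F_1(y)\ge\int_{a_1+\rho}^{b_1+\rho}g_0(r)\,dr$. Bounding the length of the part of $[a_0,b_0)$ outside this range of integration gives
\[
\alpha\big(F_0(y)-F_1(y)\big)\le\gamma\,\big[(a_1+\rho-a_0)_++(b_0-b_1-\rho)_+\big].
\]
If $b_1\ge b_0-\rho$, the second summand vanishes, and the first is at most $2\rho$ by~\eqref{eq:a1} and $a_0\ge0$.
Otherwise,~\eqref{eq:b1} gives $\alpha-2\rho\le b_1<b_0-\rho$. As $b_0\le\alpha$, the second summand is at most $\rho$. Moreover,
\[
a_0\ge b_0-\frac\alpha2>\frac\alpha2-\rho>\rho ,
\]
so $a_1\le a_0$ by~\eqref{eq:a1}, and the first summand is also at most $\rho$.
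This proves~\eqref{eq:loss}. With part b), it gives $L_n''=2/\alpha$.

\item \textbf{Evaluation Complexity.}
Consider Algorithm~\ref{alg:F}. By the proof of Lemma~\ref{lem:window}, the clusters at any radius in $[h_j,h_{j+1})$ are the $n-j$ blocks of $\Pi_j$, and $u(v,v')=h_j$ for the pairs first joined by $e_j$. This remains true when edge lengths coincide, in which case some of the intervals are empty.
The first loop therefore computes~\eqref{eq:b}.
The second spends the total $\alpha$ from $b$ downwards, so $\lambda_j$ is the length of $[a,b)\cap[h_j,h_{j+1})$. The third evaluates the integral of Definition~\ref{def:F}.

Prim's algorithm uses $\binom n2$ distances, $O(n^2)$ operations and $O(n)$ storage. The first loop evaluates each distance once more, since each pair is joined exactly once.
Only the current partition is stored, as an array of labels with block sizes, and it is updated in $O(n)$ operations per edge. The stated bounds follow.\qedhere
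\end{itemize}
\end{proof}

\begin{algorithm}[ht]
\small
\KwIn{A set $S$ of $n$ posts and a radius $\alpha>0$.}
\KwOut{The distribution $F(S)$.}
Compute a minimum spanning tree with Prim's algorithm\;
Sort its edges $e_1,\dots,e_{n-1}$ by their lengths $h_1\le\dots\le h_{n-1}$, and set $h_0\gets0$, $h_n\gets\infty$\;
Let $\Pi_j$ denote the partition of $S$ into the components of $\{e_1,\dots,e_j\}$\;
$b\gets\alpha$\;
\For{$j=1$ \KwTo $n-1$}{
  Let $D$ be the largest distance between a point of one and a point of the other of the two blocks of $\Pi_{j-1}$ joined by $e_j$\;
  $b\gets\min\{b,\max\{h_j,\alpha-D\}\}$\;
}
$B\gets\alpha$\;
\For{$j=n-1$ \textnormal{\textbf{down to}} $0$}{
  $\lambda_j\gets\min\big\{(\min\{h_{j+1},b\}-h_j)_+,\ B/(n-j)\big\}$\;
  $B\gets B-(n-j)\lambda_j$\;
}
Set all weights to zero\;
\For{$j=0$ \KwTo $n-1$}{
  For each block $C$ of $\Pi_j$ and each $x\in C$, add $\lambda_j/(\alpha|C|)$ to the weight of $x$\;
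}
\Return the weights\;
\caption{Evaluate $F(S)$}
\label{alg:F}
\end{algorithm}

\section{Proofs of the Lower Bounds}\label{app:lower}

The proof of Theorem~\ref{thm:lower} rests on one consequence of symmetry: if the self-isometries of a set act transitively, as they do when all distances are equal, then its weights are uniform.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\mathbf e_0,\mathbf e_1,\dots$ be the coordinate vectors of $\ell_\infty$, and let $0<\varepsilon<\alpha/4$.
\begin{itemize}

\item \textbf{Fairness.}
For $1\le i\le n-1$, put $v_i:=2\mathbf e_i-\sum_{j=1}^{n-1}\mathbf e_j$. These vectors have norm $1$ and mutual distance $2$.
Let $S_\varepsilon$ consist of $y:=\alpha\mathbf e_0$ and the points $x_i:=\varepsilon v_i$, all at distance $\alpha$ from $y$.
In the set $\{x_1,y\}$, the weight of $y$ is $1/2$. Adding the other $x_i$ and using locality gives
\[
|f(S_\varepsilon)(y)-\tfrac12|\le2\varepsilon L_2'' .
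\]
By symmetry, the $x_i$ share the remaining weight equally. Fairness for $x_1$ and $y$, in the limit $\varepsilon\to0$, yields $\alpha L_n\ge\frac12-\frac1{2(n-1)}$.

\item \textbf{Continuity.}
In $S_\varepsilon$, move $y$ to $\frac{3\alpha}4\mathbf e_0$ and each $x_i$ to $\frac\alpha4(\mathbf e_0+v_i)$.
Every point moves by $\alpha/4$. All distances in the new set equal $\alpha/2$, so all its weights equal $1/n$. Letting $\varepsilon\to0$ gives $\frac\alpha4L_n'\ge\frac12-\frac1n$.

\item \textbf{Locality.}
Let $x:=\frac\alpha2\mathbf e_1$, $y:=-x$, $S:=\{x,y\}$ and $Z:=\{\pm\frac\alpha2\mathbf e_i\mid2\le i\le m\}$.
Then $d(x,y)=\alpha$, and all points of $Z$ are at distance $\alpha/2$ from $x$.
Signed permutations of the coordinates $1,\dots,m$ act transitively on $S\cup Z$, so the weight of $y$ falls from $1/2$ to $1/(2m)$. Letting $m\to\infty$ gives $\frac\alpha2L_2''\ge\frac12$.

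\item \textbf{Smallest Weight.}
Let $k:=\lfloor(n+1)/2\rfloor$ and $m:=n+1-k$, so that $km=\lfloor(n+1)^2/4\rfloor$.
To the set $\{\alpha\mathbf e_1,\dots,\alpha\mathbf e_k\}$, add $m-1$ points within distance $\varepsilon$ of $\alpha\mathbf e_1$, for a total of $n$ points.
By locality, the weight of each $\alpha\mathbf e_i$ with $i\ge2$ tends to $1/k$ as $\varepsilon\to0$. The other $m$ points then have total weight tending to $1/k$, so the lightest has weight at most $1/(km)+o(1)$.

\item \textbf{Queries.}
On the input $(\alpha\mathbf e_1,\dots,\alpha\mathbf e_n)$, the algorithm must output uniform weights. Suppose that it does not query the pair $\{i,j\}$.
Replacing the $j$-th point by $\alpha\mathbf e_i+\varepsilon\mathbf e_j$ changes no other distance, so the output stays the same.
But the new input consists of $n-1$ points at mutual distance $\alpha$ and one point at distance $\varepsilon$ from $\alpha\mathbf e_i$. By locality, the weight of $\alpha\mathbf e_l$ for $l\notin\{i,j\}$ tends to $1/(n-1)$. The output is therefore wrong for small $\varepsilon$.\qedhere
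\end{itemize}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:old}]
Write $f$ for this instance, and rescale so that $\alpha=1$.
Let $p_i:=\frac12+\frac i{4m}$, let $S:=\{0,p_1,\dots,p_m,3\}$, and let $0<\varepsilon<\frac1{4m}$.
For $r\le1$, the point $3$ is isolated in both $G_r(S)$ and $G_r(S\cup\{-\varepsilon\})$, so its weight under $w^{\mathrm{CU}}$ is the reciprocal of the number of classes.
Adding a vertex never lowers this number, because distinct closed neighborhoods remain distinct.

Let $1<i<m$ and $r\in[p_i,p_i+\varepsilon)$. The points $p_j$ are then mutually adjacent. The point $0$ is adjacent to $p_j$ exactly when $j\le i$. The point $-\varepsilon$ is adjacent to $0$, and to $p_j$ exactly when $j<i$.
Thus $G_r(S)$ has the four classes
\[
\{0\},\quad\{p_1,\dots,p_i\},\quad\{p_{i+1},\dots,p_m\},\quad\{3\},
\]
while $G_r(S\cup\{-\varepsilon\})$ has six, since $-\varepsilon$ and $p_i$ each form a class of their own.
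These $m-2$ intervals of radii are disjoint, so
\[
f(S)(3)-f(S\cup\{-\varepsilon\})(3)\ge(m-2)\,\varepsilon\Big(\frac14-\frac16\Big)=\frac{(m-2)\,\varepsilon}{12}.
\]
This is the bound on $L_{m+2}''$.
For continuity, move $-\varepsilon$ to $-\varepsilon'$ with $0<\varepsilon'<\varepsilon$, a displacement of less than $\varepsilon$. By locality of $f$, we have $f(S\cup\{-\varepsilon'\})(3)\to f(S)(3)$ as $\varepsilon'\to0$, and the same bound follows for $L_{m+3}'$.
\end{proof}

\end{document}
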